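# The limits of serialisation in abstract argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantics for finite abstract argumentation frameworks is *serialisable*, in the sense of Thimm [17], if its extensions arise from repeatedly selecting an initial set and passing to the reduct. Thimm showed that ideal semantics is not serialisable, and that the serialisable *unchallenged semantics* lies between ideal and preferred semantics. We give sharp limits on improving both results. Among the serialisable semantics that always have the ideal extension as one of their extensions, there is a least one. Its maximum number of extensions on frameworks with $p$ preferred extensions is exactly $2^{p-1}+p-1$, and the same holds for unchallenged semantics. We then characterise the families of sets that occur as the unchallenged extensions of a framework, with auxiliary arguments allowed. Over $n$ given arguments there are $2^{(1-o(1))2^n}$ such families, compared with $2^{O(2^n/\sqrt n)}$ for complete, preferred or stable semantics. In the worst case, realising one takes $(1+o(1))2^{n/2}$ arguments.

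## 1 Introduction

An *abstract argumentation framework* [10] is a directed graph of arguments and attacks, and a semantics assigns to it a family of jointly acceptable sets, its *extensions*. Xu and Cayrol [20] proposed building extensions from *initial sets*, the minimal non-empty admissible sets. Thimm [17] developed this into the principle of *serialisability*: select an initial set, delete it together with the arguments it attacks, and repeat until a termination condition holds.

Complete, grounded, stable and preferred semantics all arise in this way. Ideal semantics [11] does not [17, Theorem 8]. Its natural substitute selects, for as long as possible, initial sets that no other initial set attacks. Each extension of this *unchallenged semantics* contains the ideal extension and lies in a preferred extension [17, Theorem 10]. Bengel and Thimm studied its principles and computational complexity [5] and the parallel construction of its extensions [6].

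These results leave two questions open. How close to ideal semantics can a serialisation come? And do the unchallenged extensions have more structure than the two inclusions show? For the classical semantics, questions of the second kind are answered by *signatures*, which describe all families of extensions that can occur [12], and by their versions for pairs of semantics [13]. The known signatures are restrictive. For instance, $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$ cannot be the preferred extensions of a framework, although arbitrary non-empty antichains become possible once collective attacks are added [14]. To our knowledge, the signature of unchallenged semantics has not been determined before.

We answer both questions. The main tool is a construction that uses the minimality of initial sets to prescribe, separately for each intermediate result of a serialisation, which steps may follow. Our contributions are the following.

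1. We identify the least serialisable semantics that always has the ideal extension among its extensions. This gives a tight worst-case lower bound on the number of extensions of every such semantics, in terms of the number of preferred extensions (Section 3).
2. We determine the joint signature of unchallenged and ideal semantics. Unchallenged semantics realises every non-empty family produced by any serialisation that terminates only when nothing can be selected (Section 4).
3. We count the realisable families and determine asymptotically how many arguments their realisation needs in the worst case (Section 5).

Section 2 gives the background and Section 6 discusses the results. Proofs omitted from the main text are in the appendix.

## 2 Abstract Argumentation

A *framework* $F=(A,R)$ consists of a finite set $A$ of arguments, taken from an infinite universe, and an attack relation $R\subseteq A\times A$. We write $a\to b$ for an attack, $a\leftrightarrow b$ for a mutual attack, and $[p]=\{1,\dots,p\}$.

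A set is *conflict-free* if it contains no attack. It *defends* $a$ if it attacks every attacker of $a$, and it is *admissible* if it is conflict-free and defends its members. An admissible set is

- *complete* if it contains every argument it defends,
- *grounded* if it is the least complete set,
- *stable* if it attacks every argument outside it,
- *preferred* if it is inclusion-maximal among admissible sets.

The *ideal extension* $\mathsf{id}(F)$ is the greatest admissible set contained in all preferred extensions. The *reduct* $F^E$ [3] is obtained by deleting $E$ and all arguments attacked by $E$. We use the following standard facts throughout; see [10, 11, 17].

**Lemma 1.** *Let $E$ be admissible in $F$.*

1. *A set $T$ is admissible in $F^E$ iff $T\cap E=\emptyset$ and $E\cup T$ is admissible in $F$. In that case $(F^E)^T=F^{E\cup T}$.*
2. *$E$ attacks every set that attacks it. A conflict-free union of admissible sets is admissible.*
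3. *$E\subseteq\mathsf{id}(F)$ iff no admissible set attacks $E$.*

An initial set is *unattacked* if it has no attacker, *challenged* if an initial set attacks it, and *unchallenged* otherwise. The *profile* of $F$ is the triple $(X,Y,Z)$ of its families of unattacked, unchallenged and challenged initial sets, in this order.

**Definition 1** ([17]). A *selection function* $\alpha$ assigns to each profile $(X,Y,Z)$ a subfamily of $X\cup Y\cup Z$. An *$\alpha$-run* on $F$ is a sequence $\emptyset=E_0\subsetneq\dots\subsetneq E_k$, with $k\ge0$, in which each $E_{j+1}\setminus E_j$ is selected by $\alpha$ from the profile of $F^{E_j}$. A *termination function* $\beta$ maps a framework and a set to $0$ or $1$. A semantics $\sigma$ is *serialisable* with $\alpha$ and $\beta$ if, for all $F$, the family $\sigma(F)$ consists of the last sets $E$ of $\alpha$-runs that satisfy $\beta(F^E,E)=1$.

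All sets in a run are admissible. *Unchallenged semantics* $\mathsf{uc}$ uses $\alpha_{\mathsf{uc}}(X,Y,Z)=X\cup Y$ and terminates exactly when $X\cup Y=\emptyset$.

Our constructions use a gadget familiar from [12]. To impose the *requirement* "$M$ needs $M'$", we add a fresh self-attacking argument that is attacked by every member of $M'$ and attacks every member of $M$. The admissible sets that remain are exactly those that meet $M'$ whenever they meet $M$. We omit braces around singletons in requirements.

## 3 Serialising the ideal extension

Since ideal semantics is not serialisable, a serialisation that always finds the ideal extension must sometimes return other sets as well. We determine which ones.

**Definition 2.** A semantics $\sigma$ *covers ideal semantics* if $\mathsf{id}(F)\in\sigma(F)$ for all $F$. The *ideal hull* $\mathsf{ih}$ is the semantics serialised by
$$\alpha_{\mathsf{ih}}(X,Y,Z)=\begin{cases}X&\text{if }X\neq\emptyset,\\ Y&\text{otherwise,}\end{cases}\qquad \beta_{\mathsf{ih}}(F,E)=1\iff\mathsf{id}(F)=\emptyset .$$

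Termination conditions of this form also underlie the vacuous reduct semantics of [18].

**Theorem 1.** *The semantics $\mathsf{ih}$ covers ideal semantics. If a serialisable semantics $\sigma$ covers ideal semantics, then $\mathsf{ih}(F)\subseteq\sigma(F)$ for all $F$.*

**Example 1.** Consider the framework from [17] with attacks $a\leftrightarrow b\to c\to d\leftrightarrow e\leftrightarrow f$, where $a$ and $f$ also attack themselves. Its ideal extension is $\{b\}$. Selecting $\{e\}$ first and then $\{b\}$ shows that $\{b,e\}$ belongs to the ideal hull. Hence no serialisable semantics covering ideal semantics can avoid $\{b,e\}$.

For an admissible set $E$, let $\mathcal P(E)$ be the family of preferred extensions containing $E$. The second part of the next lemma refines [17, Theorem 10].

**Lemma 2.**

1. *Every $\alpha_{\mathsf{ih}}$-run is an $\alpha_{\mathsf{uc}}$-run. If it cannot be continued, it ends in a member of $\mathsf{ih}(F)\cap\mathsf{uc}(F)$.*
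2. *Every $E\in\mathsf{ih}(F)\cup\mathsf{uc}(F)$ is the greatest admissible subset of $\bigcap\mathcal P(E)$.*

Each extension thus expresses the agreement of some group of preferred extensions. To describe the possible groups, call a family of non-empty sets a *Helly family* if each of its non-empty, pairwise intersecting subfamilies has a common element.

**Theorem 2.** *Let $\sigma\in\{\mathsf{ih},\mathsf{uc}\}$.*

1. *For every $F$, the map $E\mapsto\mathcal P(E)$ is injective on $\sigma(F)$, and its image is a Helly family.*
2. *For every Helly family $\mathcal H$ of subsets of $[p]$ with $[p]\in\mathcal H$, there is a framework $F$ with exactly $p$ preferred extensions $P_1,\dots,P_p$ such that*
$$\big\{\{i\mid E\subseteq P_i\}\ \big|\ E\in\sigma(F)\big\}=\mathcal H .$$

The two theorems together give an exact quantitative form of the non-serialisability of ideal semantics.

**Corollary 1.** *Let $p\geq1$. Every serialisable semantics that covers ideal semantics has at least $2^{p-1}+p-1$ extensions on some framework with exactly $p$ preferred extensions. For both $\mathsf{ih}$ and $\mathsf{uc}$, this number is the exact maximum over such frameworks.*

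We can also measure against the number $N$ of arguments. By the Moon–Moser bound [15], there are at most $3^{N/3}<1.443^N$ stable or preferred extensions [4, 12]. Unchallenged semantics exceeds this bound by an exponential factor.

**Example 2.** Take arguments $s_i,w_i$ for $i\in[k]$ and $a_{ij}$ for distinct $i,j\in[k]$, with attacks
$$s_i\leftrightarrow w_i,\qquad w_i\to w_i,\qquad w_i\to a_{ij},\qquad a_{ij}\leftrightarrow a_{ji}.$$
No unattacked argument appears during a run. The initial sets of a reduct are the remaining $\{s_i\}$, which are unchallenged, and the remaining $\{a_{ij}\}$ for which $s_i$ has been accepted. Such an $\{a_{ij}\}$ is unchallenged iff $s_j$ has not yet been accepted.

Read $a_{ij}$ as an arc from $i$ to $j$. The accepted arcs follow the order in which the $s_i$ were accepted, so they form an acyclic digraph. Conversely, any acyclic digraph is obtained by following a topological order and accepting the arcs leaving $i$ directly after $s_i$. The unchallenged extensions therefore correspond bijectively to the acyclic digraphs on $[k]$.

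For $k=10$ there are $110$ arguments and more than $4\cdot10^{18}>1.47^{110}$ such digraphs [16]. Disjoint copies give more than $1.47^N$ unchallenged extensions for every positive multiple $N$ of $110$. By Lemma 2 and Theorem 1, they are all extensions of every serialisable semantics that covers ideal semantics.

## 4 Characterising Unchallenged Extensions through Stopping Families

We now ask which families of sets equal $\mathsf{uc}(F)$ for some $F$. As usual for signatures, $F$ may contain arguments that occur in no member of the family.

**Definition 3.** A finite family $\mathcal S$ of finite sets is a *stopping family* if each $E\in\mathcal S$ has an enumeration $u_1,\dots,u_k$ such that $\{u_1,\dots,u_j\}\notin\mathcal S$ for all $0\le j<k$.

**Example 3.** Every antichain is a stopping family. So is $\{\{a\},\{a,b\}\}$, as we may list $b$ before $a$. The family $\{\{a\},\{b\},\{a,b\}\}$ is not. Any family becomes a stopping family when one fresh argument is added to all its members, since that argument can be listed last.

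Call a serialisation *exhaustive* if $\beta(F,E)=1$ holds only when $\alpha$ selects nothing from the profile of $F$. The serialisations of grounded, stable, preferred and unchallenged semantics in [17] are exhaustive.

**Proposition 1.** *If $\sigma$ has an exhaustive serialisation, then $\sigma(F)$ is a stopping family for every $F$.*

*Proof.* Let $E_0,\dots,E_k$ be a run ending in $E\in\sigma(F)$. Enumerate $E$ step by step, in any order within a step. A proper prefix equal to some $E_j$ is not an extension, because $\alpha$ selects something in $F^{E_j}$. A prefix strictly between $E_j$ and $E_{j+1}$ is not admissible, because $E_{j+1}\setminus E_j$ is initial in $F^{E_j}$. ∎

For unchallenged semantics, the only further constraints are non-emptiness and the known inclusion of the ideal extension.

**Theorem 3.** *Let $U$ be a set of $n\ge1$ arguments, $\mathcal S\subseteq2^U$ and $I\subseteq U$. There is a framework $F$ with*
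$$\mathsf{uc}(F)=\mathcal S\quad\text{and}\quad\mathsf{id}(F)=I$$
*iff $\mathcal S$ is a non-empty stopping family and $I\subseteq\bigcap\mathcal S$. In that case, such an $F$ with $2|\mathcal S|+O(n)$ arguments can be constructed in polynomial time from $U$, $I$ and a list of $\mathcal S$.*

The proof first describes the forbidden steps by an auxiliary framework.

**Definition 4.** A *tester* over $U$ is a framework $G$, disjoint from $U$, with *inputs* $y_u,\bar y_u,x_u$ ($u\in U$) and an *output* $t$. The *literals* $y_u$ and $\bar y_u$ are each other's only attackers, and the attackers of $x_u$ are exactly the $x_v$ with $v\neq u$. For $B\subseteq U$ put
$$L(B)=\{y_u\mid u\in B\}\cup\{\bar y_u\mid u\in U\setminus B\}.$$
For $v\in U\setminus B$, the tester *blocks* $(B,v)$ if some admissible set of $G$ contains $L(B)\cup\{x_v,t\}$.

**Lemma 3.** *Let $G$ be a tester over $U$ and $I\subseteq U$. Adding $O(n)$ arguments to $G$ yields a framework $F$ with $\mathsf{id}(F)=I$ such that for every $B\subseteq U$:*

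1. *$B$ is admissible, and $F^B$ has no unattacked initial set.*
2. *The unchallenged initial sets of $F^B$ are exactly the $\{v\}$, $v\in U\setminus B$, for which $v\in I$ or $(B,v)$ is not blocked.*

A requirement can check that an argument has been accepted. The difficulty is to check that it has not. We do this with a chain $\ell_0,\dots,\ell_n$ that can be cut short whenever a literal $\bar y_u$ is wrong, so that a would-be challenger is no longer minimal.

*Proof.* Let $U=\{u_1,\dots,u_n\}$. Add the arguments $u,z_u$ for $u\in U$, the arguments $z'_u$ for $u\in U\setminus I$, and $c,c',\ell_0,\dots,\ell_n$. Add the attacks
$$u\leftrightarrow z_u,\qquad u\leftrightarrow z'_u,\qquad c\leftrightarrow c',\qquad c\leftrightarrow\ell_0,$$
and let $z_u$ attack itself for $u\in I$. Let $W$ consist of the arguments of $G$, all $z_u$ and all $\ell_j$. Impose the following requirements.

- (R1) $y_u$ needs $u$.
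- (R2) $z_u$ needs $x_u$, and $z_u$ needs $t$.
- (R3) For $j\in[n]$, $\ell_{j-1}$ needs $\{\ell_j,u_j\}$, and $\ell_{j-1}$ needs $\{\ell_j,\bar y_{u_j}\}$.
- (R4) $\ell_n$ needs $\{z_u\mid u\in U\}$.
- (R5) $W$ needs $\ell_0$.
- (R6) $z'_u$ needs $c$.

A set is admissible in the resulting framework $F$ iff it is conflict-free, satisfies (R1)–(R6), and has an admissible restriction to $G$. In particular, all subsets of $U$ are admissible.

*The ideal extension.* All attackers of $I$ attack themselves, so $I\subseteq\mathsf{id}(F)$. The admissible sets $\{c,z'_u\}$, $\{c\}$ and $\{c'\}$ together attack $U\setminus I$, $c$, $c'$ and $\ell_0$. None of these arguments is therefore in $\mathsf{id}(F)$, and (R5) and (R6) exclude the remaining ones.

*The initial sets of $F^B$.* The singletons $\{c\}$, $\{c'\}$ and $\{v\}$, $v\in U\setminus B$, are initial, and the first two challenge each other. Any other initial set avoids these arguments. It thus lies in $W$ by (R6), contains $\ell_0$ by (R5), and is challenged by $\{c\}$.

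Each $v\in U\setminus B$ is still attacked by $z_v$, which proves item 1. Moreover, $\{v\}$ is challenged iff some initial set $S\subseteq W$ of $F^B$ contains $z_v$. This is impossible for $v\in I$. For $v\notin I$, we show that it happens iff $(B,v)$ is blocked.

Suppose that $T$ is admissible in $G$ and contains $L(B)\cup\{x_v,t\}$. Its literals are then exactly $L(B)$. Hence $T\cup\{\ell_0,\dots,\ell_n,z_v\}$ is admissible in $F^B$ and contains an initial set $S$. By (R5), $\ell_0\in S$. For no $j$ does $B\cup S$ contain both $u_j$ and $\bar y_{u_j}$. So (R3) puts $\ell_1,\dots,\ell_n$ into $S$, and (R4) gives $z_v\in S$.

Conversely, let $S\subseteq W$ be initial in $F^B$ with $z_v\in S$. Suppose that $\bar y_{u_j}\in S$ for some $u_j\in B$. Delete $\ell_j,\dots,\ell_n$ and all $z_u$ from $S$. The remainder $S'$ contains $\ell_0$. The set $B\cup S'$ still satisfies all requirements, since $u_j$ and $\bar y_{u_j}$ satisfy (R3) for $\ell_{j-1}$. This contradicts the minimality of $S$.

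Together with (R1), it follows that all literals in $S$ belong to $L(B)$. The restriction of $S$ to $G$ therefore does not attack $L(B)$. Both sets are admissible in $G$, so their union is admissible in $G$ as well. It contains $x_v$ and $t$ by (R2), so $(B,v)$ is blocked. ∎

*Proof of Theorem 3.* Every run can be continued until nothing is selectable, so $\mathsf{uc}(F)\ne\emptyset$. The other conditions are necessary by Proposition 1 and Lemma 2.

For sufficiency, let ${\downarrow}\mathcal S$ be the family of all subsets of members of $\mathcal S$. Suppose that a tester $G$ satisfies
$$G\text{ blocks }(B,v)\iff B\in\mathcal S\ \text{ or }\ B\cup\{v\}\notin{\downarrow}\mathcal S,\tag{1}$$
and apply Lemma 3. As $I\subseteq\bigcap\mathcal S$, no pair $(B,v)$ with $B\in{\downarrow}\mathcal S$ and $v\in I\setminus B$ is blocked. Hence an $\alpha_{\mathsf{uc}}$-run can move from $B\in{\downarrow}\mathcal S$ to $B\cup\{v\}$ exactly when $B\notin\mathcal S$ and $B\cup\{v\}\in{\downarrow}\mathcal S$, and it has no other moves.

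Runs therefore stay in ${\downarrow}\mathcal S$ and get stuck precisely at members of $\mathcal S$. Every member is reached along its enumeration from Definition 3. Thus $\mathsf{uc}(F)=\mathcal S$.

It remains to build $G$. If the non-input part of a tester is acyclic, then exactly one complete extension contains $L(B)\cup\{x_v\}$. It is found by evaluating each non-input argument as a NOR gate of its attackers. Every admissible set lies in a complete extension, so $(B,v)$ is blocked iff $t$ evaluates to true. Use these gates:

- For $E\in\mathcal S$, a gate $e_E$ attacked by $L(U\setminus E)$. It is true iff $B=E$.
- For $E\in\mathcal S$, a gate $f_E$ attacked by all $y_u,x_u$ with $u\notin E$. It is true iff $B\cup\{v\}\subseteq E$.
- A gate $f$ attacked by all $f_E$, a gate $g$ attacked by $f$ and all $e_E$, and the output $t$ attacked by $g$.

This tester satisfies (1) and has $2|\mathcal S|+3n+3$ arguments. ∎

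The condition in Theorem 3 can be checked in polynomial time. Comin et al. [8, Theorem 1] decide in polynomial time whether a given set can be reached from $\emptyset$, one element at a time, while avoiding a given list of sets. Apply this to each $E\in\mathcal S$ with the list $\mathcal S\setminus\{E\}$.

By Proposition 1 and Example 3, we also obtain the following.

**Corollary 2.** *Suppose that $\sigma(F)\neq\emptyset$, and that $\sigma$ has an exhaustive serialisation or $\sigma(F)$ is an antichain. Then $\sigma(F)=\mathsf{uc}(F')$ for some framework $F'$.*

One might hope to gain structure by breaking ties, for example in favour of unattacked or smallest initial sets. Such rules leave the signature unchanged.

**Corollary 3.** *Let $\alpha$ commute with every renaming of arguments, select only from $X\cup Y$, and select something whenever $X\cup Y\ne\emptyset$. The semantics that uses $\alpha$ and terminates exactly when $X\cup Y=\emptyset$ realises precisely the non-empty stopping families.*

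## 5 Expressiveness and Succinctness

Fix a set $U$ of $n$ arguments. For a semantics $\sigma$, let $s_\sigma(n)$ be the number of families $\mathcal S\subseteq2^U$ that equal $\sigma(F)$ for some $F$. Clearly $s_\sigma(n)\le2^{2^n}$. Unchallenged semantics asymptotically attains the exponent of this bound.

**Theorem 4.** *We have*
$$s_{\mathsf{uc}}(n)=2^{2^n}\exp\Big(-\tfrac12\big(\tfrac32\big)^n+O\big(n^2(\tfrac54)^n\big)\Big).$$
*In contrast, $s_\sigma(n)\le2^{O(2^n/\sqrt n)}$ for admissible sets, for complete semantics, and for every semantics whose extensions always form an antichain.*

The last case includes grounded, ideal, stable and preferred semantics.

A framework with $N$ arguments is described by $N^2$ bits. Theorem 4 therefore implies that some stopping families need about $2^{n/2}$ arguments. This counting bound is attained, including its leading constant.

**Theorem 5.** *Let $N(n)$ be the least number such that every non-empty stopping family $\mathcal S\subseteq2^U$ equals $\mathsf{uc}(F)$ for some $F$ with at most $N(n)$ arguments. Then*
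$$N(n)=(1+o(1))\,2^{n/2}.$$

In the construction, almost every ordered pair of arguments stores one bit of $\mathcal S$, through the presence or absence of an attack.

## 6 Discussion

The two results of [17] on ideal semantics now have sharp forms. The unavoidable extensions of a serialisation that covers ideal semantics are exactly those of the ideal hull. The inclusion of the ideal extension in all unchallenged extensions is the only constraint linking the outcomes of these two semantics. The unchallenged extensions themselves form an arbitrary non-empty stopping family.

The lower bounds for arbitrary serialisable semantics rely on Definition 1, in which a selection function sees only the profile. A function with access to the whole reduct could simply select subsets of its ideal extension. Our realisations use auxiliary and self-attacking arguments, and we make no claim about restricted classes of frameworks.

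Two questions remain open. The first is the maximum number of unchallenged extensions on $N$ arguments. Its exponential growth rate is at least $1.47$ by Example 2. It is at most $\sqrt3$, since these extensions are complete and there are at most $3^{N/2}$ complete extensions [19]. The second is the joint signature of unchallenged and preferred semantics, since Theorem 2 prescribes the inclusions between their extensions but not the sets themselves.

## Appendix A. Proofs of technical results

### Proof of Theorem 1

Let $E\subseteq\mathsf{id}(F)$ be admissible. By Lemma 1, the preferred extensions of $F^E$ are the sets $P\setminus E$ with $P$ preferred in $F$, and $\mathsf{id}(F^E)=\mathsf{id}(F)\setminus E$. This set contains all unattacked arguments of $F^E$. If it is non-empty, it also contains an initial set, which is not challenged. So an $\alpha_{\mathsf{ih}}$-run can be continued inside $\mathsf{id}(F)$ until it reaches $\mathsf{id}(F)$, where $\beta_{\mathsf{ih}}$ accepts.

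Now let $\sigma$ cover ideal semantics and be serialised by $\alpha$ and $\beta$. We claim that for every framework $F$ with profile $(X,Y,Z)$:

- (a) If $X=\emptyset$, then $\alpha$ selects every $S\in Y$.
- (b) If $X\ne\emptyset$, then $\alpha$ selects some member of $X$.
- (c) If $\mathsf{id}(F)=\emptyset$, then $\beta(F,E)=1$ for every finite set $E$ of arguments not in $F$.

Put $K=S$ in case (a) and $K=\bigcup X$ in case (b). Let $V$ be the union of all initial sets of $F$. Then $K$ is non-empty and admissible, and no member of $V$ attacks it. Construct $F'$ by making all arguments outside $V$ self-attacking. If $V\ne K$, also add a fresh argument $z$, the attacks $z\leftrightarrow v$ for $v\in V\setminus K$, and the requirement "$z$ needs $k$" for each $k\in K$.

The admissible sets of $F'$ without $z$ are exactly the admissible sets of $F$ inside $V$. Those with $z$ properly contain $K$ and are not initial. So $F$ and $F'$ have the same initial sets. The attacks among these are unchanged, and the unattacked arguments of $F$ lie in $K$ and remain unattacked. Hence the two profiles agree.

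No admissible set of $F'$ attacks $K$. If $V\ne K$, then the admissible set $K\cup\{z\}$ attacks all of $V\setminus K$, and any initial set meeting $V\setminus K$ attacks $z$. In either case $\mathsf{id}(F')=K$. Some $\alpha$-run on $F'$ therefore ends in $K$. Its first step is an initial set inside $K$, which must be $S$ in case (a) and a member of $X$ in case (b).

For (c), add the members of $E$ to $F$ as isolated arguments. The new framework has ideal extension $E$, and its reduct by $E$ is $F$. Thus $\beta(F,E)=1$.

Finally, consider an $\alpha_{\mathsf{ih}}$-run ending in $E\in\mathsf{ih}(F)$. Its last reduct has no unattacked argument. So the run consists of single unchallenged steps taken when $X=\emptyset$, and of phases that select unattacked arguments until none is left. Whatever choices are made, such a phase adds exactly the grounded extension of the current reduct [17, Theorem 4]. By (a), $\alpha$ can copy each single step, and by (b) it can reach the outcome of each phase. By (c), $\beta$ accepts $E$. ∎

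### Proof of Lemma 2

A non-empty ideal extension contains an initial set that no admissible set attacks. Hence the ideal extension is empty whenever $X\cup Y=\emptyset$. This gives item 1, and shows that $\mathsf{id}(F^E)=\emptyset$ for all $E\in\mathsf{ih}(F)\cup\mathsf{uc}(F)$.

Let $E^*$ be the union of all admissible subsets of $\bigcap\mathcal P(E)$. It is admissible and contains $E$. The preferred extensions of $F^E$ are the sets $P\setminus E$ with $P\in\mathcal P(E)$. Hence $E^*\setminus E\subseteq\mathsf{id}(F^E)=\emptyset$. ∎

### Proof of Theorem 2

*Item 1.* Injectivity follows from Lemma 2. If $\mathcal P(E_1),\dots,\mathcal P(E_k)$ intersect pairwise, then $E_1\cup\dots\cup E_k$ is conflict-free and hence admissible. A preferred extension containing this union lies in every $\mathcal P(E_j)$.

*Item 2.* Take arguments $s_H,a_H$ for $H\in\mathcal H$ and $q_1,\dots,q_p$, with attacks
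$$q_i\leftrightarrow q_j\ \ (i\ne j),\qquad q_i\leftrightarrow a_H\ \ (i\notin H),\qquad a_H\leftrightarrow a_K\ \ (H\cap K=\emptyset).$$
Require that $\{q_1,\dots,q_p\}$ needs $\{a_H\mid H\in\mathcal H\}$. For each $H$, require that $a_H$ needs $s_H$, and let the argument implementing this requirement also attack $s_H$. The extra attack does not affect admissibility, but ensures that no argument is unattacked.

The sets
$$P_i=\{s_H\mid H\in\mathcal H\}\cup\{a_H\mid i\in H\}\cup\{q_i\}$$
are admissible, since each contains $a_{[p]}$, and they are pairwise incomparable. An admissible set containing $q_i$ lies in $P_i$. In any other admissible set, the indices of the $a_H$ intersect pairwise, so the set lies in some $P_i$ by the Helly property. Thus the $P_i$ are exactly the preferred extensions.

Consider an $\alpha_{\mathsf{uc}}$-run ending in $E\in\sigma(F)$. The admissible set $\{s_{[p]},a_{[p]}\}$ lies in every $P_i$, so it lies in $E$ by Lemma 2. While only arguments $s_K$ have been accepted, every initial set has the form $\{s_K\}$ or $\{a_K\}$. Let $\{a_H\}$ be the first step of the second form. We claim that $\{i\mid E\subseteq P_i\}=H$.

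For $i\notin H$ we have $a_H\notin P_i$. For $i\in H$, the set reached directly after that step lies in $P_i$. Suppose that the current set $E'$ contains $a_H$ and lies in $P_i$, and let $S$ be the next step. If $q_i\in E'$, then $E'\cup S\subseteq P_i$. Otherwise $\{q_i\}$ is initial in $F^{E'}$, and it does not attack $S$ because $S$ is not challenged. So $E'\cup S\cup\{q_i\}$ is admissible and lies in $P_i$. The claim follows by induction.

Every $H\in\mathcal H$ occurs. An $\alpha_{\mathsf{ih}}$-run may start with $\{s_H\}$. Afterwards the initial sets are $\{a_H\}$ and the other $\{s_K\}$. None is challenged, and only $\{a_H\}$ can be unattacked, so the run may select $\{a_H\}$. Continue for as long as possible and apply Lemma 2. ∎

### Proof of Corollary 1

The subsets of $[p]$ containing $1$, together with $\{2\},\dots,\{p\}$, form a Helly family of size $2^{p-1}+p-1$. Theorems 1 and 2 give the lower bounds.

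For the upper bound, we need that no Helly family $\mathcal H$ on $[p]$ is larger. This is a known bound, usually attributed to Milner; see [7] for extremal results on Helly families. We include a proof.

Adding $[p]$ and all non-empty intersections preserves the Helly property. So assume that each non-empty $Q\subseteq[p]$ has a least superset $\langle Q\rangle$ in $\mathcal H$. Let $r$ be the number of members of size at least two. It suffices to show $r\le2^{p-1}-1$.

For $|H|\ge2$, let $g(H)$ count the sets $Q$ with $|Q|\ge2$ and $\langle Q\rangle=H$. Call the two-element members *edges*, and let $e$ be their number. Each edge has $g=1$. If $|H|\ge3$, then $g(H)\ge2$, since otherwise all sets $H\setminus\{x\}$ with $x\in H$ would be members, violating the Helly property. Counting all $Q$ gives
$$2^p-1-p=2r-e+\sum_{|H|\ge3}(g(H)-2).$$
It remains to show that the last sum is at least $e-(p-1)$.

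Assign each edge to an endpoint $y\ne1$ such that the edge lies in $\langle\{1,y\}\rangle$. This is clearly possible for edges containing $1$. For any other edge $\{x,y\}$, apply the Helly property to $\{x,y\}$, $\langle\{1,x\}\rangle$ and $\langle\{1,y\}\rangle$.

Let $h=|\langle\{1,y\}\rangle|$. If $h=2$, then $y$ receives one edge. If $h\ge3$, then $\{1,y\}$ is not an edge and $y$ receives at most $h-2$ edges. Hence
$$e-(p-1)\le\sum_{|H|\ge3}m(H)(|H|-3),$$
where $m(H)$ counts the $y\neq1$ with $\langle\{1,y\}\rangle=H$.

We compare the two sums term by term. Let $h=|H|\ge3$ and $m=m(H)$. The case $m=0$ is clear. For $1\le m\le h-1$, every subset of $H$ containing $1$ and one of these $m$ elements generates $H$. Therefore
$$g(H)-2\ \ge\ 2^{h-1}-2^{h-1-m}-2\ \ge\ m(h-3).$$
By concavity in $m$, the last inequality only needs checking at $m=1$ and $m=h-1$. There it reads $2^{h-2}\ge h-1$ and $2^{h-1}\ge(h-2)^2+2$, both true for $h\ge3$. ∎

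### Proof of Corollary 3

The serialisation is exhaustive and always produces an extension, so it realises only non-empty stopping families. Conversely, take the framework from Theorem 3. At every $B\subseteq U$, we have $X=\emptyset$, and $Y$ consists of singletons. An initial singleton is disjoint from all other initial sets, so swapping the arguments of two members of $Y$ fixes the profile. If $\alpha$ selects one member of $Y$, it therefore selects all of them. Thus the $\alpha$-runs on this framework are exactly the $\alpha_{\mathsf{uc}}$-runs. ∎

### Proof of Theorem 4

Choose $\mathcal S\subseteq2^U$ uniformly at random. By Theorem 3, it suffices to estimate the probability that $\mathcal S$ is a stopping family; discarding the empty family does not affect the estimate.

Call the sets $E\setminus\{u\}$, $u\in E$, the *predecessors* of $E$. A non-empty set is *cut off* if all its predecessors are in $\mathcal S$. For $E\neq\emptyset$, let $\mathcal B_E$ be the event that $E$ is in $\mathcal S$ and is cut off. Then
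$$\Pr(\mathcal B_E)=2^{-|E|-1},\qquad \mu:=\sum_{E\neq\emptyset}\Pr(\mathcal B_E)=\tfrac12\big((3/2)^n-1\big).$$

*Upper bound.* A stopping family avoids every $\mathcal B_E$. Each of these events says that certain sets belong to $\mathcal S$. By Janson's inequality [2], none occurs with probability at most $e^{-\mu+\Delta}$, where $\Delta$ sums $\Pr(\mathcal B_E\cap\mathcal B_{E'})$ over pairs of distinct events that involve a common set.

Such a pair involves exactly one common set, and $|E'|\ge|E|-1$. Its probability is therefore $2^{-|E|-|E'|-1}\le4^{-|E|}$. Each $E$ has at most $2n^2$ partners, so $\Delta\le2n^2(5/4)^n$.

*Lower bound.* For $k=|E|\ge4$, let $\mathcal C_E$ be the event that each predecessor of $E$ is in $\mathcal S$ or cut off, and at least one is cut off. Distinguishing whether exactly one or at least two are cut off gives
$$\Pr(\mathcal C_E)\le k\,2^{-(2k-2)}+\tbinom k2\,2^{-(2k-3)}=4k^24^{-k}\le\tfrac14 .$$

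Suppose that $\mathcal S$ has no member of size at most three, and that no $\mathcal B_E$ or $\mathcal C_E$ with $|E|\ge4$ occurs. We claim that every set $E$ that is not cut off has an enumeration with no proper prefix in $\mathcal S$. This is clear for $|E|\le4$. A larger $E$ has a predecessor outside $\mathcal S$. Since $\mathcal C_E$ fails, it has one that is also not cut off, and induction applies. No member of $\mathcal S$ is cut off, so $\mathcal S$ is a stopping family.

All the assumed conditions are preserved by deleting members of $\mathcal S$. By Harris's inequality [2], their joint probability is at least the product of their probabilities. Using $\ln(1-x)\ge-x-x^2$ for $0\le x\le\frac12$, this product is at least
$$2^{-O(n^3)}\exp\big(-\mu-O(n^2(5/4)^n)\big),$$
which has the required form.

*The other semantics.* Let $\mathcal S^\cup$ and $\mathcal S^\cap$ consist of the unions and the intersections of the non-empty subfamilies of $\mathcal S$. We show that $\mathcal S=\mathcal S^\cup\cap\mathcal S^\cap$ in all three cases.

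A set $E\in\mathcal S^\cup\cap\mathcal S^\cap$ lies between two members of $\mathcal S$, which settles antichains. In the other two cases, $E$ is a conflict-free union of admissible sets and hence admissible. If it is an intersection of complete extensions, it also contains everything it defends, so it is complete.

Thus $\mathcal S$ is determined by one union-closed and one intersection-closed family. By Alekseev's theorem [1], there are $2^{(1+o(1))\binom n{\lfloor n/2\rfloor}}$ families of either kind on $n$ elements. The bound follows. ∎

### Proof of Theorem 5

*Lower bound.* Up to renaming arguments outside $U$, there are at most $2^n(N+1)2^{N^2}$ frameworks with at most $N$ arguments. Theorem 4 gives $N(n)^2\ge(1-o(1))2^n$.

*Upper bound.* By the proof of Theorem 3, it suffices to build a tester satisfying (1) with $(1+o(1))2^{n/2}$ arguments. We may assume that $n$ is large.

We use the known fact, cf. [9], that every Boolean function $\varphi$ of $m$ bits has a NOR circuit with $O(2^{m/2})$ gates of unbounded fan-in. To see this, split the input into halves. For each value $a$ of the first half, use one gate that recognises $a$. For each value $b$ of the second half, use the NOR of the literals contradicting $b$ and of the recognisers of all $a$ with $\varphi(a,b)=0$. The disjunction of the latter gates is $\varphi$.

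*Testing whether $D=B\cup\{v\}$ lies in ${\downarrow}\mathcal S$.* We use the classical encoding of a monotone function along chains. Split $U$ into $U_1$ and $U_2$ with $r=|U_1|=\lfloor n/4\rfloor$. By the theorems of Sperner and Dilworth, $2^{U_1}$ has a partition into $\binom r{\lfloor r/2\rfloor}=O(2^r/\sqrt n)$ chains. For each chain $C$ and each $D_2\subseteq U_2$, there is a threshold $\theta(C,D_2)\in\{0,\dots,r+1\}$ such that, for $D_1\in C$,
$$D_1\cup D_2\in{\downarrow}\mathcal S\iff|D_1|<\theta(C,D_2).$$

Compute $D$ from the inputs. Then compute the size and the chain index of $D\cap U_1$ in binary, using $O(n2^{r/2})$ gates. Each of the $O(\log n)$ bits of $\theta$ is a function of $m$ bits, where $2^m=O(2^n/\sqrt n)$. Including the final comparison, the test takes
$$O(2^{n/2}n^{-1/4}\log n)=o(2^{n/2})$$
gates.

*Testing whether $B\in\mathcal S$.* Let $q=\lceil2^{n/2}/(n-1)\rceil$. Introduce *table arguments* $h_{k,w}$ for $k\in[n]$ and $0\le w<q$. There are $n(n-1)q^2\ge2^n$ tuples $(i,a,j,b)$ with distinct $i,j\in[n]$ and $0\le a,b<q$. Read $B$ as an integer below $2^n$. Its mixed-radix expansion assigns to it such a tuple, its *code*. The assignment is injective and is computed by a circuit of size polynomial in $n$.

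Insert the attack $h_{i,a}\to h_{j,b}$ exactly when $(i,a,j,b)$ is the code of a member of $\mathcal S$.

To read one entry of this table, let $(i,a,j,b)$ now denote the code of the input $B$. For each $k\in[n]$, each binary position $d\in[n]$ and each $\varepsilon\in\{0,1\}$, compute a gate that is false exactly when

- $k=i$ and digit $d$ of $a$ is $\varepsilon$, or
- $k=j$ and digit $d$ of $b$ is $\varepsilon$.

Let this gate attack every $h_{k,w}$ for which digit $d$ of $w$ is $\varepsilon$. Since $i\ne j$, the only table arguments not attacked by a true gate are $h=h_{i,a}$ and $h'=h_{j,b}$.

For each $k$, add a gate $o_k$ attacked by all $h_{k,w}$. A final circuit computes
$$t=[D\notin{\downarrow}\mathcal S]\ \vee\ \bigvee_{k\in[n]}\big(o_k\wedge[j=k]\big),$$
where square brackets denote truth values.

*Correctness.* Every complete extension containing $L(B)\cup\{x_v\}$ contains the true gates and attacks the false gates of the circuits preceding the table. It therefore attacks all table arguments other than $h$ and $h'$.

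If $B\in\mathcal S$, then $h\to h'$. Accepting $h$ as the only table argument and evaluating all gates gives a stable extension. It contains $o_j$ and hence $t$, so $(B,v)$ is blocked.

If $B\notin\mathcal S$, then $h$ does not attack $h'$. Every complete extension containing the inputs therefore contains $h'$. It attacks $h$ if $h'\to h$, and contains $h$ otherwise. All remaining gates are then determined, and $o_j$ is false. So $(B,v)$ is blocked iff $D\notin{\downarrow}\mathcal S$.

Thus (1) holds. The tester has $nq+o(2^{n/2})=(1+o(1))2^{n/2}$ arguments, and Lemma 3 adds only $O(n)$. ∎
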